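# Quantile invariance without heterogeneous environments: a Darmois–Skitovich theorem for two levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant quantile regression separates causes from endogenous covariates by asking which linear conditional quantiles persist across environments. Its guarantees rest on an assumed identification condition. We show that in linear structural causal models with heavy-tailed noise, the quantile restriction achieves this separation in a single environment. A covariate set that is confounded, or contains a covariate affected by the response, has a linear conditional quantile at no more than one level. Any two levels therefore certify a causal relationship, and so does any one level outside a finite set. Hidden variables are allowed, and no faithfulness, moment or regular-variation condition is used. The basis is a Darmois–Skitovich theorem for a single event: if a bounded window of one linear form in independent variables is independent of another form, then every variable entering both has an exponential moment, and is sub-Gaussian if the tails are regular. One level can fail for every noise law, and with Gaussian tails any finite set of levels can fail. We also give a non-asymptotic variable selection guarantee.

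## 1 Introduction

A regression can fit well for reasons unrelated to causation. A covariate may be an effect of the response, or may share a hidden cause with it. Invariance methods expose such covariates by comparing several environments. They succeed only if the environments differ in the right places, and this is usually assumed.

Fu and Jiang (2026) carried the invariance principle from the conditional mean to conditional quantiles. Their invariant quantile regression (IQR) has two main attractions: quantiles tolerate heavy tails, and quantile scores can reveal endogenous covariates that mean scores miss. Their selection and error bounds are conditional on their Assumption 4.5, which states that spurious supports violate the invariance criterion. This leaves a basic question open: how much identifying power does the quantile restriction itself have?

We answer this question for linear structural causal models, and the answer joins the two attractions. When the noise is heavy-tailed, a spurious regression can be correctly specified at one quantile level, but never at two. A second level then does the work usually assigned to additional environments. The conditional mean has no such property, since a spurious mean regression can stay linear and invariant over arbitrarily many heavy-tailed environments.

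### 1.1 Related Work

Invariant causal prediction is due to Peters et al. (2016). Fan et al. (2024) and Gu et al. (2025) developed focused penalties for conditional means under abstract identification conditions. The latter paper notes that nonlinear test functions can give identification from one environment in particular examples.

The closest result is the theorem of Darmois (1953) and Skitovich (1953): if two linear forms in independent variables are independent, every variable entering both is Gaussian. It underlies linear non-Gaussian causal discovery (Shimizu et al., 2006) and the detection of unconfounded effects (Entner and Hoyer, 2011). The models below are therefore already known to be informative through full independence of residual and covariates. What is new is that two conditional quantiles suffice, and a quantile method checks only finitely many.

Other relaxations of independence use conditional moments (Kagan et al., 1973; Schultheiss et al., 2024; Mesters et al., 2026). For conditional medians, Kagan and Zinger (1971) treated identically distributed location samples, and Barnes et al. (2024) showed that a linear posterior median under Gaussian noise forces a Gaussian prior. Quantile-based discovery methods (Chen et al., 2025; Xia et al., 2026) derive identification from the whole conditional law. Gnecco et al. (2021) use heavy tails, but require regular variation with a common index. We know of no earlier theorem that identifies causal effects from finitely many conditional quantiles under general noise laws.

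Our proof borrows two ideas.- Establishing finiteness of moments first is standard in characterization theory (Kagan et al., 1973).
- Every heavy-tailed law shows single-big-jump behavior along some sequence of scales (Foss and Korshunov, 2007).

### 1.2 Model Formulation and Our Contributions

Within one environment, let $v\in\mathbb R^K$ satisfy
$$v=Bv+\xi. \tag{1.1}$$
The nonzero entries of $B$ form a directed acyclic graph, and the *sources* $\xi_1,\dots,\xi_K$ are independent. We observe a response $y$ and covariates $x_1,\dots,x_p$ among the coordinates of $v$. The other coordinates are hidden. Our contributions are as follows.

- **A Darmois–Skitovich theorem for quantiles.** Theorem 4.1 replaces independence of two linear forms by independence of a single event, for arbitrary source laws.
- **Identification from one environment.** Theorem 4.2 shows that each spurious set passes the conditional quantile restriction at one level at most. It also describes the loading pattern needed for this to happen.
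- **Selection without moments.** A focused criterion with two levels and coordinatewise test functions is bounded away from zero on spurious sets. Theorem 4.3 proves this separation and derives a finite-sample guarantee.
- **Sharpness.** Section 5 shows that the second level and the tail condition cannot be dropped.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $1(\cdot)$ for an indicator. A variable $\xi$ is *light-tailed* if $\mathbb Ee^{\lambda|\xi|}<\infty$ for some $\lambda>0$, and *heavy-tailed* otherwise. It is *sub-Gaussian* if $\mathbb P(|\xi|>u)\le 2e^{-cu^2}$ for some $c>0$ and all $u>0$. It has *regular tails* if it has a density that, on each of two half-lines $(-\infty,-u_0]$ and $[u_0,\infty)$, is positive and either log-concave or log-convex.

## 2 Problem Setup and Quantile Invariance

Every linear form in $v$ is a linear form in $\xi$, whose coefficients we call its *loadings*. Two forms *share* $\xi_k$ if both have a nonzero loading on it. We write $\xi_y$ for the source in the structural equation of $y$.

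**Assumption 2.1.** Every source has a positive density on $\mathbb R$, and one of the following holds.

- **(H)** At most one source is light-tailed.
- **(R)** All sources have regular tails, and at most one is sub-Gaussian.

Condition (H) places no relation between the tails of different sources, and one heavy tail per source is enough. Condition (R) adds Laplace and logistic noise, and densities proportional to $e^{-|u|^\alpha}$ with $\alpha<2$.

**Definition 2.1 ($\tau$-linear set).** For $\tau\in(0,1)$, a set $S\subseteq[p]$ is *$\tau$-linear* if there are $c$ and $\beta$ such that
$$\mathbb P(y-\beta^\top x_S\le c\mid x_S)=\tau\quad\text{a.s.}$$

A $\tau$-CP-invariant set in the sense of Fu and Jiang (2026, Definition 2.1) is $\tau$-linear in every environment.

**Definition 2.2 (Unconfounded and spurious sets).** A set $S$ is *unconfounded* if, for some $\beta$, the residual $y-\beta^\top x_S$ shares no source with any $x_j$, $j\in S$. Otherwise it is *spurious*.

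The following elementary facts explain the terminology. Let $A^*$ be the set of covariates with zero loading on $\xi_y$. It contains all observed non-descendants of $y$.

**Proposition 2.1.** *Let the sources have densities, and let $S$ be unconfounded with coefficient $\beta$. Then:*

1. *$S$ is $\tau$-linear for every $\tau$.*
2. *$\beta$ is the vector of causal effects of the joint intervention $\mathrm{do}(x_S)$ on $y$. The conditional law of $y$ given $x_S$ equals its interventional law.*
3. *$S\subseteq A^*$.*

*Suppose all parents of $y$ are observed, so that $y=\beta^{*\top}x+\xi_y$ with $S^*=\mathrm{supp}(\beta^*)$. Then every $S$ with $S^*\subseteq S\subseteq A^*$ is unconfounded, with coefficient $\beta^*_S$.*

The identification problem is the converse of part 1.

## 3 Two-Level Invariant Quantile Regression

Linear moments cannot identify anything in a single environment, because ordinary quantile regression on any support sets them to zero. We keep the coordinatewise form of the IQR penalty, but use threshold test functions and two levels with a common slope.

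Fix $0<\tau_1<\tau_2<1$. Put $\mathsf J(\emptyset)=0$, and for $S\ne\emptyset$ define
$$\mathsf J(S)=\inf_{\beta,c_1,c_2}\ \max_{i\in\{1,2\},\,j\in S}\ \sup_{u\in(-\infty,\infty]}\Big|\mathbb E\big[\{1(y-\beta^\top x_S\le c_i)-\tau_i\}\,1(x_j\le u)\big]\Big|. \tag{3.1}$$
The integrands are bounded, and the parameter space is unrestricted.

Let $\hat{\mathsf J}(S)$ be the same quantity under the empirical law of $n$ i.i.d. observations. For a sparsity bound $s\ge1$ and a threshold $\lambda_n$, set
$$\hat{\mathcal S}=\{S:|S|\le s,\ \hat{\mathsf J}(S)\le\lambda_n\},\qquad \hat A=\bigcup_{S\in\hat{\mathcal S}}S. \tag{3.2}$$
Any standard quantile regression estimator can then be applied to $y$ and $x_{\hat A}$.

## 4 Theoretical Analysis

All proofs are in the Supplementary Material.

### 4.1 A Darmois–Skitovich Theorem for Quantiles

Let $\xi_1,\dots,\xi_K$ be independent real random variables with arbitrary laws, and let
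$$X=\sum_k a_k\xi_k\in\mathbb R^d,\qquad R=\sum_k r_k\xi_k\in\mathbb R .$$
Source $k$ is *shared* if $a_k\neq0$ and $r_k\ne0$. Two shared sources $k,l$ are *opposed* if $a_k/r_k$ is a negative multiple of $a_l/r_l$. Opposed sources can move $X$ in the same direction while moving $R$ in opposite directions.

**Theorem 4.1.**

**(a)** *Suppose that, for some finite $c_1<c_2$, the event $\{c_1<R\le c_2\}$ has positive probability and is independent of $X$. Then every shared source is light-tailed. If all shared sources have regular tails, then they are all sub-Gaussian.*

**(b)** *Suppose that an event $\{R\le c\}$ with probability in $(0,1)$ is independent of $X$, and that no two shared sources are opposed. Then every shared source is light-tailed.*

*In either case, if exactly one source is shared, then it is bounded.*

One cannot prove the theorem just by conditioning on extreme values of $X$. A source that enters only $X$ may have a heavier tail than all the shared ones, and it then accounts for almost all of those extremes. The proof first removes such sources near the origin of the Fourier domain. It then runs a single-big-jump argument on the moments of the remaining sources.

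### 4.2 Identification from a Single Environment

**Theorem 4.2 (Identification).** *Suppose that (1.1) and Assumption 2.1 hold.*

1. *A spurious set is $\tau$-linear for at most one $\tau$. Thus a set is unconfounded if and only if it is linear at two prescribed distinct levels.*
2. *There is a set $\mathcal T$ of at most $2^p$ levels such that, for every $\tau\notin\mathcal T$, the $\tau$-linear sets are exactly the unconfounded sets. If the sources are symmetric, one can take $\mathcal T\subseteq\{1/2\}$.*
3. *If the parents of $y$ are observed and $\tau\notin\mathcal T$, then $A^*$ is the largest $\tau$-linear set, and its coefficient is $\beta^*_{A^*}$.*
4. *Under (H), a spurious set can be $\tau$-linear only if two sources are opposed for $X=x_S$ and $R=y-\beta^\top x_S$. In particular, if no variable is hidden and $y$ has at least two children, then $[p]$ is not $\tau$-linear at any level.*

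**Remark 4.1 (Several environments).** It is enough that one environment satisfies the hypotheses. A set that is CP-invariant at two levels is then unconfounded in that environment, whatever happens in the others.

**Remark 4.2 (Quantile-specific effects).** Let $w$ be an additional covariate vector that is always conditioned on. Suppose that (1.1) and Assumption 2.1 hold given $w$, with fixed $B$ and with source laws depending arbitrarily on $w$. If
$$\mathbb P\{y-\beta_i^\top x_S\le c_i(w)\mid x_S,w\}=\tau_i,\qquad i=1,2,$$
then part 1, applied conditionally, shows that $S$ is unconfounded given $w$. Thus $w$ may have nonlinear, heteroscedastic or tail-only effects.

Fu and Jiang (2026, Section 3) suggest adding one nonlinear moment per coordinate to their penalty. For a large class of noise laws, that single moment suffices at every level except the median.

**Proposition 4.1.** *Let each source be a centered Gaussian scale mixture with positive, non-degenerate mixing variance, such as a Student, Laplace or logistic variable. Let $f$ be bounded, even and strictly decreasing on $[0,\infty)$. Fix $\tau\neq1/2$ and any $\beta$, and let $c$ be the $\tau$-quantile of $R=y-\beta^\top x$. Then*
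$$\mathbb E[\{1(R\le c)-\tau\}f(x_j)]=0$$
*if and only if $R$ and $x_j$ share no source. Otherwise this score has the sign of $\tau-1/2$.*

Without hidden variables, a weaker conclusion survives for light tails.

**Proposition 4.2.** *Suppose that no variable is hidden, the sources have positive $C^2$ densities, and at most one source is Gaussian. If $y$ has a child, the levels at which $[p]$ is $\tau$-linear have no accumulation point in $(0,1)$.*

### 4.3 Non-asymptotic Variable Selection

**Theorem 4.3.** *Suppose that (1.1) and Assumption 2.1 hold. Then $\mathsf J(S)=0$ for every unconfounded $S$, and*
$$\delta:=\min\{\mathsf J(S):|S|\le s,\ S\text{ spurious}\}>0,$$
*with $\min\emptyset=\infty$. Let $\lambda_n=C\sqrt{\{s\log(ep)+t\}/n}$, where $t>0$ and $C$ is a sufficiently large universal constant. If $\lambda_n<\delta/2$, then with probability at least $1-e^{-t}$, the family $\hat{\mathcal S}$ consists exactly of the unconfounded sets of size at most $s$.*

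*If moreover the parents of $y$ are observed and $|S^*|\le s$, then on this event $\hat A$ equals a deterministic set with $S^*\subseteq\hat A\subseteq A^*$.*

The inequality $\delta>0$ is the counterpart, for criterion (3.1), of the separation assumed in IQR. In the last case of the theorem, $\xi_y$ is independent of the selected covariates, so the final quantile regression has no endogenous variable.

## 5 Illustration

The following three models show the limits of the results.

**Model 1 (One level is not enough).** In environment $e$, let $y=\xi_1$ and $x=y+\xi_2$, where $\xi_1,\xi_2$ are i.i.d. with any density $f^{(e)}$. Swapping the two sources fixes $x$ and changes the sign of $y-x/2$. Hence the conditional median of $y$ is $x/2$ in every environment. So is the conditional mean, when it exists.

No number of such environments allows mean or median invariance to reject the child $x$. If one $f^{(e)}$ is positive and heavy-tailed, Theorem 4.2 shows that every $\tau\neq1/2$ rejects it. The two sources are opposed, as part 4 requires.

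**Model 2 (With Gaussian tails, no finite set of levels is enough).** Fix $\tau_1<\dots<\tau_m$. Choose $\epsilon>0$ so that the numbers $\tau_i+l\epsilon$, for $l\in\{-1,0,1\}$, lie in $(0,1)$ and increase strictly with $3i+l$.

For small $\sigma$, there is a variable $\xi_0$ with a smooth positive density and Cauchy tails such that
$$\mathbb P(\xi_0+\sigma Z\le 3i+l)=\tau_i+l\epsilon\qquad\text{for all }i,l, \tag{5.1}$$
where $Z$ is an independent standard normal variable. To construct it, take a distribution function with such a density that attains the required values at the $3m$ points. Add a linear combination of $3m$ smooth bumps, each equal to one at one of these points and zero at the others. Then (5.1) is a linear system for the coefficients. As $\sigma\to0$, its matrix tends to the identity and its right side tends to zero. The coefficients therefore tend to zero, and the density stays positive.

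Let $\xi_k=U_k+G_k$ for $k=1,2$, with $U_k$ Rademacher, $G_k\sim N(0,2\sigma^2)$, and all variables independent. With $h$ hidden, set
$$h=\xi_1,\qquad x=h+\xi_2,\qquad y=h+\xi_0 .$$
Then
$$y-x/2=\xi_0+(G_1-G_2)/2+(U_1-U_2)/2.$$
Since $G_1-G_2$ is independent of $G_1+G_2$, (5.1) gives
$$\mathbb P(y-x/2\le 3i\mid U_1,U_2,G_1+G_2)=\tau_i-\epsilon(U_1-U_2)/2 .$$
By exchangeability, $\mathbb E[U_1-U_2\mid x]=0$. So $\{x\}$ is $\tau_i$-linear with slope $1/2$ for every $i$, although $x$ has no effect on $y$.

All three sources are non-Gaussian and have regular tails. Assumption 2.1 fails only because two of them, rather than one, are sub-Gaussian. In particular, "sub-Gaussian" cannot be replaced by "Gaussian" in Theorem 4.1(a).

**Model 3 (The support condition matters).** Let $y=\xi_1$ and $x=y+\xi_2$, with gamma sources of a common scale. Then $y/x$ is independent of $x$ (Lukacs, 1955). So $\{x\}$ is $\tau$-linear at every level, with a slope that varies with $\tau$. Neither source is sub-Gaussian, but both are supported on a half-line.

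## 6 Conclusion

In linear causal models with heavy-tailed noise, two correctly specified conditional quantiles certify a causal relationship, without any heterogeneity across environments. For regular tails, the boundary of this phenomenon is the Gaussian tail.

The results have limits. Apart from Remark 4.2, the structural equations must be linear with independent sources. We prove that $\delta$ is positive but give no explicit lower bound, and we do not address efficient minimization of (3.1). We also do not know whether the regularity condition can be removed from the sub-Gaussian conclusion of Theorem 4.1(a).

## Supplementary Material

### A.1 The Main Lemma

**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be independent, let $a_k\in\mathbb R^d$ be unit vectors, and let $r_k>0$. Put $X=\sum_k a_k\xi_k$ and $R=\sum_k r_k\xi_k$. Let $g:\mathbb R\to[-1,1]$ be a Borel function with limits $g_\pm$ at $\pm\infty$, where $g_+>0$. Assume one of the following:*

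- *(I) $g_->0$;*
- *(II) $g_-<0$, and $a_k\neq-a_l$ for all $k,l$.*

*If $\mathbb E[g(R)e^{i\langle z,X\rangle}]=0$ for all $z$ near $0$, then every $\xi_k$ is light-tailed and $\mathbb E[g(R)\mid X]=0$.*

*Proof.* Define the homogeneous polynomials
$$\chi_q(x)=\sum_{l=1}^m\langle a_l,x\rangle^q .$$
In case (I), let $\mathcal Q$ be the set of even integers $q\ge q_0=2$. In case (II), every $\langle a_l,a_k\rangle$ exceeds $-1$. So there is an odd $q_0\geq3$ such that $\chi_q(a_k)\ge1/2$ for all $k$ and all odd $q\ge q_0$. In that case let $\mathcal Q$ be the set of these odd integers. With $\gamma=\min(|g_+|,|g_-|)$, we have in both cases
$$\tfrac12\le\chi_q(a_k)\le m,\qquad g_\pm\,\chi_q(\pm a_k)\ge\gamma/2\qquad(q\in\mathcal Q). \tag{A.1}$$
Let $\nu(\cdot)=\mathbb E[g(R)1(X\in\cdot)]$. This finite signed measure has a Fourier transform that vanishes on a ball around $0$.

**Step 1: all moments are finite.** Fix $q\in\mathcal Q$, and put
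$$\chi(x)=\frac{\chi_q(x)}{(1+|x|^2)^{q/2}},\qquad \omega(u)=\min(1,|u|)^q .$$
All derivatives of $\chi$ are bounded, and $|\chi(x)|\le m\,\omega(|x|)$.

Take a real, even Schwartz function $\eta$ whose Fourier transform equals one near $0$ and is supported in the ball above. Then $\nu*\eta=0$. Also $\int\eta=1$, and all higher moments of $\eta$ vanish. Taylor's formula gives
$$\|\chi(t\,\cdot)-\chi(t\,\cdot)*\eta\|_\infty=O(t^q).$$
Since $\chi(t\,\cdot)*\eta$ integrates to zero against $\nu$,
$$\mathbb E[g(R)\chi(tX)]=O(t^q)\qquad(t\downarrow0). \tag{A.2}$$

We bound the left side from below in terms of $H(t)=\sum_k\mathbb E\,\omega(t\xi_k)$. Given $\epsilon\in(0,1/m)$, choose $M$ with $\mathbb P(|\xi_l|>M)\le\epsilon$ for all $l$. For $M'>M$, consider the disjoint events
$$E_k=\{|\xi_k|>M',\ |\xi_l|\le M\text{ for all }l\ne k\}.$$
On $E_k$, let $\pm$ denote the sign of $\xi_k$. For $M'$ large, $X/|\xi_k|$ is uniformly close to $\pm a_k$, and $g(R)$ is uniformly close to $g_\pm$. By (A.1), we may fix $M'$ so that on $E_k$,
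$$g(R)\chi_q(X)\ge\tfrac{\gamma}{4}|\xi_k|^q,\qquad |X|\le2|\xi_k|.$$
Hence, for every $t>0$,
$$g(R)\chi(tX)\ge c\,\omega(t\xi_k)\quad\text{on }E_k,\qquad c=5^{-q/2}\gamma/4 .$$
The constant $c$ does not depend on $\epsilon$. By independence, the events $E_k$ together contribute at least $c(1-m\epsilon)H(t)-O(t^q)$ to (A.2).

Outside these events there are two possibilities.

- All $|\xi_k|\le M'$. This contributes $O(t^q)$.
- The largest $|\xi_k|$ exceeds $M'$, and some other $|\xi_l|$ exceeds $M$. Then $|\chi(tX)|\le m^{q+1}\omega(t\xi_k)$. Summing over $k\neq l$ and using independence, this contributes at most $m^{q+2}\epsilon H(t)$ in absolute value.

Therefore
$$\{c(1-m\epsilon)-m^{q+2}\epsilon\}H(t)\le O(t^q).$$
Choose $\epsilon$ so that the factor in braces is positive. Then $\sum_k\mathbb E\min(1/t,|\xi_k|)^q$ stays bounded as $t\downarrow0$. By monotone convergence the $q$th moments are finite. Since $\mathcal Q$ is unbounded, all moments are finite.

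**Step 2: a moment inequality uniform in $q$.** For every integer $q\ge1$, put
$$\mu_q=\sum_k\mathbb E|\xi_k|^q,\qquad D_q=\mathbb E\Big(\sum_k|\xi_k|\Big)^q-\mu_q .$$
Thus $D_q$ collects the terms of the multinomial expansion that involve at least two sources.

Differentiating the Fourier transform of $\nu$ at $0$ gives $\mathbb E[g(R)\chi_q(X)]=0$. Expand $\chi_q(X)$, and use $|\langle a_l,a_k\rangle|\le1$ on the mixed terms. This yields
$$\sum_k\chi_q(a_k)\,\mathbb E[g_k(\xi_k)\xi_k^q]\le mD_q,\qquad g_k(u):=\mathbb E\,g\Big(r_ku+\sum_{l\ne k}r_l\xi_l\Big).$$
By dominated convergence, $g_k(u)\to g_\pm$ as $u\to\pm\infty$. So there is $M_0$, independent of $q$, such that $g_k(u)u^q\ge\gamma|u|^q/2$ whenever $|u|>M_0$ and $q\in\mathcal Q$. By (A.1), the $k$th summand is at least
$$\tfrac\gamma4\mathbb E|\xi_k|^q-(m+1)M_0^q.$$
Hence, with $C$ independent of $q$,
$$\mu_q\le C(D_q+M_0^q)\qquad(q\in\mathcal Q). \tag{A.3}$$

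**Step 3: summing the inequality.** For $N\in\mathcal Q$ and $0\le\lambda\le1$, put
$$W_{N,k}(\lambda)=\sum_{i=1}^N\frac{\lambda^i\,\mathbb E|\xi_k|^i}{i!},\qquad W_N=\sum_kW_{N,k}.$$
For $u\ge0$ and $i\ge1$, the arithmetic–geometric mean inequality gives
$$\frac{u^i}{i!}\le\frac{u^{i-1}}{(i-1)!}+\frac{u^{i+1}}{(i+1)!}.$$
Apply this to the indices $q_0<i<N$ outside $\mathcal Q$. The finitely many terms with $i<q_0$ sum to at most $C'\lambda$. Hence
$$W_N\le C'\lambda+3\sum_{q\in\mathcal Q,\ q\le N}\frac{\mu_q\lambda^q}{q!}.$$
By independence, whenever $W_N\le1$,
$$\sum_{q=1}^{N}\frac{D_q\lambda^q}{q!}\le\prod_k(1+W_{N,k})-1-W_N\le e^{W_N}-1-W_N\le W_N^2 .$$
Also $e^{M_0\lambda}-1\le e^{M_0}\lambda$. Combining these bounds with (A.3) gives a constant $C_1\ge1$, independent of $N$ and $\lambda$, such that
$$W_N(\lambda)\le C_1\{\lambda+W_N(\lambda)^2\}\quad\text{whenever }W_N(\lambda)\le1 .$$
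The function $W_N$ is continuous and vanishes at $0$. By the last inequality, it can take the value $1/(2C_1)$ only if $\lambda\ge1/(4C_1^2)$. So $W_N(\lambda)<1/(2C_1)$ for all $\lambda<1/(4C_1^2)$ and all $N\in\mathcal Q$. Letting $N\to\infty$ shows that every source is light-tailed.

The Fourier transform of $\nu$ is now real-analytic on $\mathbb R^d$. It vanishes near $0$, hence everywhere. Thus $\nu=0$, which says that $\mathbb E[g(R)\mid X]=0$. ∎

### A.2 Proof of Theorem 4.1

Assume that some source is shared, since otherwise there is nothing to prove. Multiply each shared source by a nonzero constant so that $|a_k|=1$ and $r_k>0$. Two shared sources are then opposed exactly when $a_k=-a_l$.

Write $X=X'+X''$ and $R=R'+R''$, where the single primes collect the shared sources. The three objects $(X',R')$, $X''$ and $R''$ are independent.

In case (a), let $\pi>0$ be the probability of the window, and put
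$$g(u)=\pi-\mathbb P(c_1<u+R''\le c_2),\qquad g_+=g_-=\pi .$$
In case (b), let $\tau=\mathbb P(R\le c)$, and put
$$g(u)=\tau-\mathbb P(u+R''\le c),\qquad g_+=\tau,\quad g_-=\tau-1 .$$
In both cases the independence hypothesis gives
$$\mathbb E[g(R')e^{i\langle z,X'\rangle}]\;\mathbb Ee^{i\langle z,X''\rangle}=0\qquad(z\in\mathbb R^d).$$
The second factor is nonzero near $0$. Lemma A.1 shows that the shared sources are light-tailed and that $\mathbb E[g(R')\mid X']=0$.

If only $\xi_k$ is shared, this identity reads $g(r_k\xi_k)=0$ a.s. Since $g_\pm\ne0$, the source is bounded.

**The sub-Gaussian conclusion in (a).** Take a scalar projection $L$ of $X'$ with a nonzero loading on every shared source. Rescale these sources so that $L=\sum_k\xi_k$; the $r_k$ may now have either sign.

Choose $M$ such that $\pi-g\le\pi/2$ outside $[-M,M]$. Since $0\le\pi-g\le1$ and $\mathbb E[g(R')\mid L]=0$,
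$$\mathbb P(|R'|\le M\mid L)\ge\pi/2\quad\text{a.s.}$$

When $\mathbb Ee^{\lambda L}<\infty$, let $\mathbb P_\lambda$ be the law with density proportional to $e^{\lambda L}$ with respect to $\mathbb P$. Under $\mathbb P_\lambda$, the sources remain independent, and their conditional law given $L$ is unchanged. So $\mathbb P_\lambda(|R'|\le M)\ge\pi/2$. Conditioning on the other sources gives, for each shared $k$ and with $M_k=M/|r_k|$,
$$\sup_u\mathbb P_\lambda(|\xi_k-u|\le M_k)\ge\pi/2. \tag{A.4}$$

Let $\lambda^*=\sup\{\lambda:\mathbb Ee^{\lambda L}<\infty\}$, which is positive. We claim that $\lambda^*=\infty$. Suppose it is finite.

*Case 1: $\mathbb Ee^{\lambda^*L}<\infty$.* After changing the signs of the sources with $r_k<0$, Lemma A.1(I) applies under $\mathbb P_{\lambda^*}$. It gives a finite exponential moment beyond $\lambda^*$, a contradiction.

*Case 2: $\mathbb Ee^{\lambda^*L}=\infty$.* For some $k$, we have $\mathbb Ee^{\lambda\xi_k}\to\infty$ as $\lambda\uparrow\lambda^*$. Let $f_k$ be the density of $\xi_k$. The right derivative of $\log f_k$ is eventually monotone. Its limit at $+\infty$ must be $-\lambda^*$, because $\lambda^*$ is the abscissa of convergence for $\xi_k$.

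Fix $\epsilon>0$. For some $u_1$ and all $\lambda$ close to $\lambda^*$, the tilted density $f_{k,\lambda}$ has logarithmic derivative at least $-\epsilon$ on $[u_1,\infty)$. For $u\ge u_1$, this gives
$$1\ge\int_u^\infty f_{k,\lambda}\ge f_{k,\lambda}(u)/\epsilon .$$
Also $\mathbb P_\lambda(\xi_k\le u_1)\to0$, because the normalizing constant diverges. The left side of (A.4) is therefore at most $2M_k\epsilon+o(1)$. For small $\epsilon$ this is a contradiction.

Thus $\lambda^*=\infty$. A log-convex tail is bounded below by an exponential function, so every $f_k$ must be log-concave on some half-line $[u_0,\infty)$. Put
$$\Lambda(\lambda)=\log\mathbb E[e^{\lambda\xi_k}1(\xi_k>u_0)].$$
Then $\Lambda''(\lambda)$ is the variance of the log-concave law $\mathbb P_\lambda(\xi_k\in\cdot\mid\xi_k>u_0)$.

As $\lambda\to\infty$, $\mathbb P_\lambda(\xi_k>u_0)\to1$. By (A.4), for large $\lambda$ the density of this conditional law has supremum at least $\pi/(8M_k)$. Every log-concave density $f$ on $\mathbb R$ has variance at most $\|f\|_\infty^{-2}$ (Bobkov and Ledoux, 2019, Appendix B). So $\Lambda''$ is bounded for large $\lambda$, and $\Lambda(\lambda)\le C\lambda^2$ there.

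Chernoff's bound now gives a sub-Gaussian right tail. Replacing $L$ by $-L$ treats the left tail. ∎

### A.3 Proofs of Proposition 2.1 and Theorem 4.2

*Proof of Proposition 2.1.* In the equation for $y$, substitute recursively the structural equations of all variables outside $S$. This gives $y=\theta^\top x_S+R_0$, where $\theta$ is the effect vector of $\mathrm{do}(x_S)$. The remainder $R_0$ involves none of the sources $\xi_S$ that belong to the equations of $x_S$. The same identity holds under the intervention.

Each $x_j$ has loading one on its own source. So the residual $y-\beta^\top x_S$ has zero loadings on $\xi_S$, and hence so does $(\beta-\theta)^\top x_S$. In causal order, the loading matrix of $x_S$ on $\xi_S$ is unit triangular. Therefore $\beta=\theta$.

The residual $R_0$ is independent of $x_S$, because they share no source. It has loading one on $\xi_y$, so it has a density. This proves parts 1 and 2. Since $\xi_y$ is not shared, part 3 follows as well.

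For the last statement, the residual is $\xi_y$, on which no covariate in $A^*$ loads. ∎

Theorem 4.1(a) has the following consequence under Assumption 2.1:

> **(★)** If a bounded window of a linear form $R$ has positive probability and is independent of a vector $X$ of linear forms, then $R$ and $X$ share no source.

Indeed, under either (H) or (R), at most one source can be shared. A single shared source would be bounded, whereas all sources have full support.

*Proof of Theorem 4.2.*

**Part 1.** Let $S$ be linear at levels $\tau_1<\tau_2$, with coefficients $(c_i,\beta_i)$. Then
$$c_1+\beta_1^\top x_S<c_2+\beta_2^\top x_S\quad\text{a.s.}$$
The vector $x_S$ has full support, so $\beta_1=\beta_2=:\beta$ and $c_1<c_2$. The event $\{c_1<y-\beta^\top x_S\le c_2\}$ has conditional probability $\tau_2-\tau_1$ given $x_S$. By (★), $S$ is unconfounded. The converse is Proposition 2.1.

**Part 2.** Let $\mathcal T$ contain the exceptional level, if any, of each spurious set. If the sources are symmetric, a set that is $\tau$-linear is also $(1-\tau)$-linear. By part 1, an exceptional level must then equal $1/2$.

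**Part 3.** This follows from part 2 and Proposition 2.1.

**Part 4.** Suppose $S$ is $\tau$-linear and no two sources are opposed. The argument for (★), with Theorem 4.1(b) in place of (a), shows that no source is shared. So $S$ is unconfounded.

Now suppose that nothing is hidden. The linear map $\xi\mapsto x$ has a one-dimensional kernel, spanned by the $y$-column of $I-B$. If $y$ has at least two children, this column has at least three nonzero entries. Two parallel loading vectors would give a nonzero kernel vector with only two nonzero entries. So no pair of sources is opposed.

The first child of $y$ in causal order has a nonzero loading on $\xi_y$. Hence $[p]$ is spurious by Proposition 2.1, and so it is not $\tau$-linear. ∎

### A.4 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* The argument follows the treatment of correlation inequalities for Gaussian mixtures by Eskenazis et al. (2018). Since $(R,x_j)$ is symmetric and $f$ is even, the score equals
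$$\tfrac12\,\mathrm{sign}(\tau-\tfrac12)\,\mathrm{Cov}\{1(|R|\le|c|),f(x_j)\},$$
and $c\neq0$. The covariance vanishes if no source is shared.

Suppose $\xi_k$ is shared. Let $V=(V_1,\dots,V_K)$ be the independent mixing variances. Given $V$, the pair $(R,x_j)$ is centered Gaussian. For such a pair, the events $\{|R|\le|c|\}$ and $\{|x_j|\le u\}$ are nonnegatively correlated (Šidák, 1967). Up to a constant and a null set, $f$ is a positive mixture of indicators of symmetric intervals. So the conditional covariance given $V$ is nonnegative.

It remains to show that the conditional means
$$\phi(V)=\mathbb P(|R|\le|c|\mid V),\qquad \psi(V)=\mathbb E[f(x_j)\mid V]$$
have positive covariance. Both are nonincreasing in every coordinate and strictly decreasing in $V_k$. Nonincreasing functions of independent variables are nonnegatively correlated (Harris, 1960), so $\mathrm{Cov}(\phi,\psi\mid V_k)\ge0$. Finally, $\mathbb E[\phi\mid V_k]$ and $\mathbb E[\psi\mid V_k]$ are strictly decreasing functions of the non-degenerate variable $V_k$. Their covariance is therefore positive. ∎

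*Proof of Proposition 4.2.* Suppose that the linear levels accumulate at $\tau_0\in(0,1)$. As in the proof of Theorem 4.2, they have a common slope $\beta$. Their intercepts accumulate at the $\tau_0$-quantile $c_0$ of $R=y-\beta^\top x$.

Write $\xi_k=b_kR+\ell_k^\top x$. The $p+1$ vectors $(b_k,\ell_k)$ form a basis. The vector $(b_k)_k$ is the $y$-column of $I-B$, so at least two $b_k$ are nonzero. The conditional density of $R$ at $u$, given $x$, is proportional to $\prod_kf_k(b_ku+\ell_k^\top x)$.

For almost any two values of $x$, the conditional distribution functions of $R$ are $C^3$ and agree on a sequence converging to $c_0$. By Rolle's theorem, their first three derivatives agree at $c_0$. Hence
$$\sum_kb_k(\log f_k)'(b_kc_0+\ell_k^\top x)\quad\text{and}\quad\sum_kb_k^2(\log f_k)''(b_kc_0+\ell_k^\top x)$$
are constant almost everywhere in $x$, and everywhere by continuity.

Put $h_k(x)=b_k(\log f_k)''(b_kc_0+\ell_k^\top x)$. Differentiating the first sum gives $\sum_kh_k\ell_k=0$. The second says that $\sum_kh_kb_k$ is constant. By the basis property, each $h_k$ is constant. There are two cases.

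- Suppose $\ell_k\ne0$ whenever $b_k\ne0$. Then at least two sources have constant $(\log f_k)''$ and are Gaussian. This is excluded.
- Suppose some $\ell_k=0$. Then the other $\ell_l$ are linearly independent, so $h_l=0$ for all $l\ne k$. Some $l\neq k$ has $b_l\ne0$, and then $\log f_l$ is affine on $\mathbb R$. This is impossible for a density. ∎

### A.5 Proof of Theorem 4.3

If $S$ is unconfounded, take its coefficient and the two quantiles of its residual. This gives $\mathsf J(S)=0$.

Conversely, suppose $S\neq\emptyset$ and $\mathsf J(S)=0$. Take a minimizing sequence in (3.1), and divide $(1,-\beta)$, $c_1$ and $c_2$ by $|(1,-\beta)|$. Along a subsequence, they converge to a unit vector $(\theta_0,\theta_S)$ and to limits $\bar c_1,\bar c_2\in[-\infty,\infty]$.

The form $R=\theta_0y+\theta_S^\top x_S$ has a density, so the indicators in (3.1) converge almost surely. Therefore
$$\mathbb E[\{1(R\le\bar c_i)-\tau_i\}1(x_j\le u)]=0\qquad(i=1,2,\ j\in S,\ u\le\infty).$$
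Taking $u=\infty$ shows that $\bar c_1<\bar c_2$ and that both are finite. The other values of $u$ show that $\{\bar c_1<R\le\bar c_2\}$ is independent of each $x_j$, $j\in S$. By (★), applied to each coordinate separately, $R$ shares no source with any of them.

If $\theta_0=0$, then $R$ is a nonzero combination of these covariates, which is impossible. So $\theta_0\ne0$, and $S$ is unconfounded. There are finitely many sets, so $\delta>0$.

For a class of sets with VC dimension $D$, the largest deviation between empirical and true probabilities is at most $C_0\sqrt{(D+t)/n}$, with probability at least $1-e^{-t}$ (Boucheron et al., 2013, Chapters 6 and 13). For fixed $S$, the events in (3.1) are intersections of at most two half-spaces in $\mathbb R^{|S|+1}$. They form a class of VC dimension $O(s)$.

A union bound over the at most $(ep)^s$ sets $S$ gives
$$\max_{|S|\le s}|\hat{\mathsf J}(S)-\mathsf J(S)|\le\lambda_n$$
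with probability at least $1-e^{-t}$. On this event, every unconfounded set of size at most $s$ is accepted. Every spurious one has $\hat{\mathsf J}(S)\ge\delta-\lambda_n>\lambda_n$. The statement about $\hat A$ follows from Proposition 2.1. ∎

## References

- Barnes, L. P., Dytso, A., Liu, J. and Poor, H. V. (2024). $L^1$ estimation: on the optimality of linear estimators. *IEEE Trans. Inf. Theory* 70, 8026–8039.
- Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, Y., Sun, X. and Du, D. (2025). Causal discovery via quantile partial effect. arXiv:2509.12981.
- Darmois, G. (1953). Analyse générale des liaisons stochastiques. *Rev. Inst. Int. Statist.* 21, 2–8.
- Entner, D. and Hoyer, P. O. (2011). Discovering unconfounded causal relationships using linear non-Gaussian models. In *New Frontiers in Artificial Intelligence*. Springer.
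- Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* 46, 2908–2945.
- Fan, J., Fang, C., Gu, Y. and Zhang, T. (2024). Environment invariant linear least squares. *Ann. Statist.* 52.
- Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Ann. Probab.* 35, 366–383.
- Fu, B. and Jiang, D. (2026). Invariant quantile regression for heterogeneous environments. arXiv:2603.19745.
- Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49, 1755–1778.
- Gu, Y., Fang, C., Bühlmann, P. and Fan, J. (2025). Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.
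- Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Kagan, A. M. and Zinger, A. A. (1971). Sample mean as an estimator of a location parameter: case of nonquadratic loss functions. *Sankhyā A* 33.
- Lukacs, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* 26, 319–324.
- Mesters, G., Ribot, A., Seigal, A. and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
- Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction. *J. R. Stat. Soc. B* 78, 947–1012.
- Schultheiss, C., Bühlmann, P. and Yuan, M. (2024). Higher-order least squares: assessing partial goodness of fit of linear causal models. *J. Amer. Statist. Assoc.* 119.
- Shimizu, S., Hoyer, P. O., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7, 2003–2030.
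- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 626–633.
- Skitovich, V. P. (1953). On a property of the normal distribution. *Dokl. Akad. Nauk SSSR* 89, 217–219.
- Xia, X., Chen, L., Hu, Y. and Li, C. (2026). Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.
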